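# On the Limits of Preference Elicitation with Value Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auctioneer who may only ask what particular bundles are worth can find an optimal allocation quickly for some kinds of preferences and not for others. Zinkevich, Blum and Sandholm asked where the limit lies, and how much is gained by eliciting only what the allocation requires. We answer both questions in terms of the *ceiling dimension*, a quantity that involves just one bidder and counts the values needed to certify an upper bound on her valuation. Consider any bidding language that contains the unit-demand valuations, is closed under renaming and scaling, and has one valuation whose demand can jump by three or more items. We prove that optimal allocations can be elicited with polynomially many value queries if and only if the ceiling dimension is polynomial. For languages closed under sums and quotas, this gives a dichotomy whose only exception is gross substitutes. For languages closed under ALL gates, an approximate version of the dimension determines which constant approximation ratios can be achieved. Finally, we show that assignment (OXS) valuations have polynomial ceiling dimension. They can therefore be elicited alongside bidders with complementarities, although they cannot be learned even approximately.

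**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]; J.4 [Social and Behavioral Sciences]; I.2.6 [Learning]

**Keywords:** combinatorial auctions, value queries, gross substitutes, teaching dimension

## 1. INTRODUCTION

A bidder in a combinatorial auction has a value for each of exponentially many bundles. The simplest way to find out about these is the *value query*, which names a bundle and asks what it is worth. For unrestricted preferences, exponentially many queries are needed to allocate optimally [20], so one looks for restrictions under which polynomially many suffice.

Zinkevich, Blum and Sandholm [25] gave two such restrictions. One is read-once formulas over SUM, MAX and ALL gates, where ALL adds its inputs if every one is positive and returns zero otherwise. The other is Toolbox DNF, the polynomials with positive coefficients. In both cases their elicitor learns each valuation completely. They closed with two questions. How general can the preferences be? And what can be gained by letting one bidder's answers guide the questions put to another?

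Later work gave partial answers. Blum et al. [5] found classes for which two bidders can be allocated optimally although their preferences cannot be learned. Santi, Conitzer and Sandholm [22] set out to characterize the elicitable classes, and found further learnable ones. Lahaie and Parkes [15] turned learning algorithms into elicitors that also use demand queries with bundle prices. Separately, value queries are known to suffice for *gross substitutes* [19, 20, 21], which cannot be learned either. To our knowledge, no necessary and sufficient condition was known.

Our condition rests on an asymmetry. Suppose the auctioneer has a model of a bidder. If the model overvalues a bundle, the error comes to light as soon as that bundle is offered to her. If it undervalues a bundle, the bundle may never be offered. So the auctioneer should try to certify that the model is an *upper bound*, and leave the remaining errors to be corrected as they arise. We call the number of values needed for such a certificate the *ceiling dimension*.

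It is not hard to see that polynomial ceiling dimension suffices (Section 2). Our main theorem is that it is also necessary (Section 3). Given unit-demand bidders, a single valuation whose demand can jump by three items is enough to force this. The conclusion holds against randomized elicitors with unlimited computation, and for languages closed under SUM it holds with only two bidders.

We then show that, among languages closed under SUM and quotas, gross substitutes are the only exception (Section 4). This is a query-complexity counterpart of the maximal-domain theorem of Gul and Stacchetti [10] for Walrasian equilibrium. For languages closed under ALL gates, we extend the characterization to approximately optimal allocations, with no loss in the ratio (Section 5).

Finally, the condition yields a new elicitation algorithm for a standard language (Section 6). Assignment valuations, also called OXS [16], cannot be approximated everywhere within a factor $o(\sqrt n/\log n)$ by polynomially many value queries [1, 8]. We show that, for maximizing welfare against any other bidders and under any constraints, value queries are nevertheless as good as an explicit description.

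Several ingredients come from earlier work. Ceiling dimension is a one-sided form of the extended teaching dimension, which characterizes exact learning from membership queries [11, 12]. Querying the allocation that is best under current upper bounds is an established heuristic [13]. Sampled majority votes, and their use with an NP oracle, are due to Bshouty et al. [6]. Jumps in demand are the demand-type vectors of Baldwin and Klemperer [3], recently used in [2] to compute a single bidder's demand from value queries. Our wiring of these jumps resembles Feder's simulation of fan-out in constraint systems [7].

## 2. ELICITING PREFERENCES WITH SMALL CEILINGS

Let $N=\{1,\dots,n\}$ be the items. A *valuation* is a monotone function from bundles to nonnegative integers with $v(\emptyset)=0$. It extends to a larger set of items by ignoring the new ones. An *allocation* gives disjoint bundles to $k$ bidders. Its *welfare* is the sum of their values, and OPT is the largest possible welfare. For a price vector $p$ we write $p(S)=\sum_{i\in S}p_i$.

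DEFINITION 1. *A **language** $\mathcal V$ is a polynomial-time recognizable set of strings, called bids. Each bid names some items and describes a valuation on them, and the value of a bundle is computable from the bid in polynomial time. Let $\mathcal V_{n,s}$ be the set of valuations on $N$ that have a bid of fewer than $s$ bits.*

*The language is **elicitable** if some procedure, given $n,k,s$ and $k$ bidders with unknown valuations in $\mathcal V_{n,s}$, asks $\mathrm{poly}(n,k,s)$ value queries and outputs an optimal allocation with probability at least $2/3$.*

Note that $|\mathcal V_{n,s}|<2^s$, and that all values have $\mathrm{poly}(n,s)$ bits. The definition does not limit the elicitor's computation.

DEFINITION 2. *Let $C$ be a set of valuations on $N$, and let $h$ be any function from bundles to nonnegative integers. A family $X$ of bundles is a **ceiling set** for $h$ if every $v\in C$ that agrees with $h$ on $X$ satisfies $v(S)\le h(S)$ for all $S$. The **ceiling dimension** $\mathrm{cd}(C)$ is the least $d$ such that every $h$ has a ceiling set of at most $d$ bundles.*

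*For $\alpha\ge1$ and $\varepsilon\ge0$, define $(\alpha,\varepsilon)$-ceiling sets and $\mathrm{cd}_{\alpha,\varepsilon}(C)$ in the same way, with the conclusion $v(S)\le\alpha h(S)+\varepsilon v(N)$.*

For example, let $T$ range over the nonempty bundles, and let $[S=T]$ be 1 if $S=T$ and 0 otherwise. The valuations $2|S|+[S=T]$ have exponential ceiling dimension, since a ceiling set for $h(S)=2|S|$ must contain every $T$. The valuations $2|S|-[S=T]$ are equally hard to learn, but have ceiling dimension at most 2. Observe also that $\mathrm{cd}(C\cup C')\le\mathrm{cd}(C)+\mathrm{cd}(C')$.

We start with the easy direction.

LEMMA 1. *If $\mathrm{cd}_{\alpha,\varepsilon}(\mathcal V_{n,s})\le d$, then a deterministic elicitor finds an allocation of welfare at least $(1-k\varepsilon)\mathrm{OPT}/\alpha$ using at most $ks(d+k)$ value queries.*

PROOF. For each bidder $a$, consider the members of $\mathcal V_{n,s}$ consistent with her answers so far, and let $h_a(S)$ be their most common value at $S$. Query her on an $(\alpha,\varepsilon)$-ceiling set for $h_a$. Once every bidder has agreed with her hypothesis on its ceiling set, propose an allocation that is optimal for $h_1,\dots,h_k$, and ask each bidder about her own bundle.

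Whenever an answer differs from $h_a$, form a new $h_a$ and query its ceiling set before proposing again. Stop when all answers to a proposal agree with the hypotheses.

A disagreement at least halves that bidder's set of consistent valuations. So each bidder has at most $s$ hypotheses and there are at most $ks$ proposals, which gives the query bound.

Let $Z$ be the welfare of the final proposal, which is also the optimal welfare for the hypotheses. Each true valuation satisfies $v_a\le\alpha h_a+\varepsilon v_a(N)$, and $v_a(N)\le\mathrm{OPT}$. Hence $\mathrm{OPT}\le\alpha Z+k\varepsilon\,\mathrm{OPT}$. □

Here the other bidders affect the questions put to $a$ only through the bundles proposed to her. The procedure can also be made efficient, given a solver for NP-hard problems.

THEOREM 1. *If $\mathrm{cd}(\mathcal V_{n,s})\le\mathrm{poly}(n,s)$, then an optimal allocation can be elicited without error in expected polynomial time, given an NP oracle.*

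The proof is in Appendix A.

## 3. SMALL CEILINGS ARE NECESSARY

A *unit-demand* valuation gives each item a weight and values a bundle at its largest weight.

DEFINITION 3. *A language is **standard** if it contains the unit-demand valuations and is closed under renaming items and multiplying by positive integers. It is **closed under SUM** if it contains the sum of any number of its valuations on disjoint sets of items.*

Unless stated otherwise, these properties include the requirement that a bid for the resulting valuation can be computed in polynomial time.

DEFINITION 4. *A **switch** of a valuation $u$ is a pair of distinct bundles $A_0,A_1$ that are exactly the maximizers of $u(S)-p(S)$ for some real price vector $p$. Its width is $|A_0\triangle A_1|$. A switch is **wide** if its width is at least 3.*

A bidder who wants three items together or not at all has a wide switch. So does $\mathrm{MAX}(x_1+x_2,\,2x_3)$, which switches between $\{1,2\}$ and $\{3\}$ at prices $(\frac12,\frac12,1)$. The latter valuation is also budget-additive and a coverage function, so wide switches occur without any complementarity.

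We can now state the main theorem.

THEOREM 2. *Let $\mathcal V$ be a standard language in which some valuation has a wide switch. Then $\mathcal V$ is elicitable if and only if $\mathrm{cd}(\mathcal V_{n,s})\le\mathrm{poly}(n,s)$. If $\mathcal V$ is closed under SUM, both conditions are equivalent to being elicitable for two bidders.*

The plan is as follows. We first show that it is enough to find ceiling sets for functions $h$ that have small circuits. We then build a market whose other bidders jointly charge an unknown bidder $h(S)$ for the bundle $S$. An elicitor for this market maximizes $v-h$, and the queries it asks when answered according to $h$ form a ceiling set.

Call $h$ a *median* of $C$ if it is the pointwise median of $8n+9$ members of $C$, with repetition allowed. A median of $\mathcal V_{n,s}$ is itself a valuation, and is computed by a Boolean circuit of size $\mathrm{poly}(n,s)$.

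LEMMA 2. *Draw $8n+9$ members of a finite list $C$ independently and uniformly, and let $g$ be their pointwise median. With probability at least $1/2$, the following holds for all $S$: if more than three quarters of $C$ share a value at $S$, then $g(S)$ is that value.*

PROOF. For a fixed such $S$, Hoeffding's inequality bounds by $e^{-(8n+9)/8}$ the probability that at most half of the sample takes this value. Take a union bound over the $2^n$ bundles. □

LEMMA 3. *If every median of $\mathcal V_{n,s}$ has an $(\alpha,\varepsilon)$-ceiling set of size at most $d$, then $\mathrm{cd}_{\alpha,\varepsilon}(\mathcal V_{n,s})\le d+3s$.*

PROOF. Given $h$, start with $X=\emptyset$, and let $C'$ denote the members of $\mathcal V_{n,s}$ that agree with $h$ on $X$. While $C'$ is nonempty and there is a bundle at which at most three quarters of $C'$ agree with $h$, add that bundle to $X$. Since $(3/4)^3<1/2$, this happens at most $3s$ times.

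If $C'$ becomes empty, then $X$ is a ceiling set. Otherwise $h$ is a median of $C'$ by Lemma 2, and the hypothesis applies to $h$. □

LEMMA 4. *Suppose a randomized procedure asks at most $q$ value queries about an unknown $v\in\mathcal V_{n,s}$, and for each $v$ succeeds at some task with probability at least $2/3$. Then for every $h$ there is a family $X$ of at most $sq$ bundles with this property: every $v\in\mathcal V_{n,s}$ that agrees with $h$ on $X$ has a successful run whose queries all lie in $X$.*

PROOF. Since $2^s3^{-s}<1$, there are $s$ settings of the random bits such that every $v$ is handled successfully by at least one. For each setting, run the procedure with answers taken from $h$, and put its first $q$ queries in $X$ (all of them, if it asks fewer). If $v$ agrees with $h$ on $X$, then by induction on the queries these $s$ runs are also the runs on $v$. □

LEMMA 5. *Let $\mathcal V$ be as in Theorem 2. Given a circuit for a function $h:2^N\to\{0,\dots,B\}$, one can construct in polynomial time a list of bids in $\mathcal V$, on a superset of $N$, with the following property. Add one bidder with any valuation $v\le B$ on $N$. From any optimal allocation of the resulting market, one can read off a bundle maximizing $v(S)-h(S)$, without access to $v$.*

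*If $\mathcal V$ is closed under SUM and $v\in\mathcal V$, the market can be merged into two bidders from $\mathcal V$, each value query to whom is answered with at most one query to $v$.*

PROOF. Let $u\in\mathcal V$, on item set $I$, have the wide switch $A_0,A_1$ at prices $p$. The conditions on $p$ are one linear equation and some strict linear inequalities, all with integer coefficients. So after scaling $u$ we may take $p$ to be integral. Every other bundle then falls short of the maximum of $u-p$ by at least 1.

*Cells and groups.* The items of the market are those of $N$, some disjoint copies of $I$ called *cells*, and some dummies. We will partition all of them into *groups* of two or three. A *configuration* withholds exactly one item of each group and keeps the rest. Write $z_e=1$ if item $e$ is withheld, and $z_e=0$ otherwise. Thus a group of two enforces $z_e=1-z_{e'}$, and a group of three enforces $z_e+z_{e'}+z_{e''}=1$.

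A configuration is *proper* if the kept items of each cell form $A_0$ or $A_1$. The index 0 or 1 is then the cell's *state*. The items of $A_0\triangle A_1$ are the cell's *ports*. For a port $e$, the bit $z_e$ is either always the state or always its negation, and we say that $e$ *carries* this literal.

A cell has at least three ports, so two of them, $e_1$ and $e_2$, carry the same literal. Take an ungrouped port carrying a literal $\ell$, and group it with the port $e_1$ of a new cell. This determines the new cell's state. Its port $e_2$ carries $\bar\ell$, and a third port carries $\ell$ or $\bar\ell$.

This step increases the number of ungrouped ports, and it can also be used to negate one. Starting from a cell with state $y$, at most $2r$ steps therefore give $r$ ungrouped ports carrying any prescribed literals of $y$.

*The circuit.* Assume that the circuit uses NOT gates and two-input AND gates. Introduce a variable $y_i$ for each input. For each gate $w=\ell\wedge\ell'$, introduce variables $w,a,b,c$ and the one-in-three constraints (as in [23])

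$$w+a+\bar\ell=1,\qquad w+b+\bar\ell'=1,\qquad a+b+c=1.$$

If $\ell=\ell'=1$, the only solution has $w=1$, since $w=0$ would force $a=b=1$. Otherwise the only solution has $w=0$, $a=\ell$ and $b=\ell'$. So each input extends to exactly one solution, which evaluates the circuit correctly.

Give each variable a cell, and produce a separate port for each use of a literal below. Then form the groups:

1. For each constraint, group three ports carrying its three literals.
2. Group each item $i\in N$ with a port carrying $y_i$, so that $i$ is kept exactly when $y_i=1$.
3. For the output bit of weight $2^j$, set aside a port $o_j$ that carries it.
4. Group every remaining item, including each $o_j$, with a dummy of its own. This imposes no constraint on the item.

For every $S\subseteq N$ there is now exactly one proper configuration whose kept items in $N$ form $S$. In it, $\sum_j2^jz_{o_j}=h(S)$.

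*Scores.* Let $K=2B+1$. Set $\beta_e=Kp_e$ for items in cells and $\beta_e=0$ for other items, and then subtract $2^j$ from $\beta_{o_j}$. If a configuration keeps $S\subseteq N$, define its *score* as

$$v(S)+\sum_{\text{cells}}K\,u(\text{kept items of the cell})+\sum_e\beta_ez_e .$$

Apart from the output terms, a cell that keeps $T$ contributes $K(u(T)-p(T))+Kp(I)$. Hence there is a constant $\Gamma$ such that a proper configuration scores $\Gamma+v(S)-h(S)\ge\Gamma-B$, while an improper one scores at most $\Gamma+B-K<\Gamma-B$. A configuration of maximum score is therefore proper, and its bundle $S$ maximizes $v-h$.

*Bidders.* Besides $v$, the market has a bidder with valuation $Ku$ on each cell, and a unit-demand bidder on each group. The latter gives each item $e$ of her group the weight $M+\beta_e$, where $M>B+Ku(I)+\max_e|\beta_e|$.

In an optimal allocation, every group bidder holds an item of her group. Otherwise, giving her one would gain more than its previous holder loses. Define a configuration by withholding from each group the best item its bidder holds.

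Let $G$ be the number of groups. By monotonicity, the welfare of the allocation is at most $MG$ plus the score of this configuration. Conversely, every configuration yields an allocation whose welfare is $MG$ plus its score. So the configuration we read off has maximum score.

Finally, $v$ and the cell bidders care about disjoint sets of items, and so do the group bidders. Replace each of these two collections by its sum. An allocation to the two merged bidders splits into one for the original bidders with the same welfare, and the optimal welfare is unchanged. □

**Proof (of Theorem 2):** Polynomial ceiling dimension suffices by Lemma 1, with $\alpha=1$ and $\varepsilon=0$.

Conversely, suppose that $\mathcal V$ is elicitable, or that it is closed under SUM and elicitable for two bidders. Let $h$ be a median of $\mathcal V_{n,s}$, and let $B=2^{\mathrm{poly}(n,s)}$ bound all values in $\mathcal V_{n,s}$. The market of Lemma 5 has size $\mathrm{poly}(n,s)$.

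Given an unknown $v\in\mathcal V_{n,s}$, run the elicitor on this market, read off a bundle $S^*$, and query $v(S^*)$. This procedure asks $q=\mathrm{poly}(n,s)$ queries about $v$, and with probability at least $2/3$ the bundle $S^*$ maximizes $v-h$.

Let $X$ be the family given by Lemma 4. If $v$ agrees with $h$ on $X$, then some maximizer $S^*$ of $v-h$ lies in $X$. Hence for every $S$,

$$v(S)-h(S)\le v(S^*)-h(S^*)=0.$$

So $X$ is a ceiling set for $h$, and Lemma 3 gives $\mathrm{cd}(\mathcal V_{n,s})\le sq+3s$. □

COROLLARY 1. *For a language as in Theorem 2, finding an optimal allocation for explicitly given bids is NP-hard. If the language is elicitable at all, then it is elicitable in expected polynomial time given a solver for that problem.*

PROOF. With $v=0$, Lemma 5 minimizes an arbitrary circuit. A solver therefore provides the oracle needed in Theorem 1. □

## 4. THE EXCEPTION: GROSS SUBSTITUTES

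A valuation has the *gross substitutes* property if raising some prices never forces the bidder to drop an item whose price is unchanged. We use three known facts.

1. A valuation is gross substitutes if and only if every switch has $|A_0\setminus A_1|\le1$ and $|A_1\setminus A_0|\le1$ [3].
2. For gross substitutes bidders, an optimal allocation can be computed in polynomial time with value queries, and a greedy algorithm computes $\max_S(v(S)-p(S))$ with $O(n^2)$ queries [19, 21].
3. Matroid rank functions and assignment valuations are gross substitutes [16, 21].

Imposing a *quota* $r$ on $v$ gives the valuation $\max\{v(T):T\subseteq S,\ |T|\le r\}$. For example, the $\mathrm{MAX}_r$ gate of [25], applied to items, is an additive valuation with a quota. Closure under quotas will mean only that the resulting valuation has some bid, of any length. Both SUM and quotas preserve gross substitutes [19].

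LEMMA 6. *Let $\mathcal V$ be a standard language closed under SUM and quotas. If some valuation of $\mathcal V$ is not gross substitutes, then some valuation of $\mathcal V$ has a wide switch.*

The proof is in Appendix B.

THEOREM 3. *A standard language closed under SUM and quotas is elicitable if and only if all its valuations are gross substitutes or its ceiling dimension is polynomial. Unless P = NP, it has a deterministic polynomial-time elicitor if and only if all its valuations are gross substitutes.*

PROOF. If all valuations are gross substitutes, apply fact 2. Otherwise Lemma 6 gives a wide switch, so Theorem 2 and Corollary 1 apply. A polynomial-time elicitor would solve the allocation problem for explicit bids, since their values can be computed in polynomial time. □

The exception cannot be dropped. Divide $2m$ items into $m$ pairs, with $m$ even, and let $\mathcal P$ be the family of unions of $m/2$ pairs. For $T\in\mathcal P$, put

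$$h(S)=\min(|S|,m)-[S\in\mathcal P],\qquad v_T(S)=h(S)+[S=T].$$

These are the matroid rank functions used to prove the oracle lower bound for matroid parity [14, 18]. They have short descriptions, but a ceiling set for $h$ must contain all $\binom m{m/2}$ members of $\mathcal P$.

A standard gross substitutes language with short bids for the $v_T$ is therefore elicitable with exponential ceiling dimension. By Theorem 2, it ceases to be elicitable once we add the renamed and scaled copies of any one valuation with a wide switch.

## 5. ALLOCATIONS THAT ARE *ALMOST* OPTIMAL

Lemma 5 says nothing about approximation, because its auxiliary bidders hold nearly all the welfare. With ALL gates we can dispense with them and have the bidders check one another.

DEFINITION 5. *The **$r$-split** of $v$ replaces each item by $r$ parts. It values a bundle at $r\,v(S)$, where $S$ is the set of items all of whose parts are in the bundle. A standard language is **closed under ALL gates** if it is closed under $r$-splits (with $r$ given in unary), and under forming $\mathrm{ALL}(v,g)$, where $g$ is any read-once formula over MAX and ALL, with unit multipliers, on new items.*

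The read-once formulas of [25] have this property: a split puts an ALL gate at each leaf.

THEOREM 4. *Let $\mathcal V$ be closed under ALL gates, and let $\alpha\ge1$ be a constant. The following are equivalent.*

*(a) For every $\delta\in(0,1]$, an allocation of welfare at least $\mathrm{OPT}/(\alpha+\delta)$ can be found with probability at least $2/3$ using $\mathrm{poly}(n,k,s,1/\delta)$ value queries.*

*(b) For every $\varepsilon\in(0,1]$, we have $\mathrm{cd}_{\alpha,\varepsilon}(\mathcal V_{n,s})\le\mathrm{poly}(n,s,1/\varepsilon)$.*

Thus the elicitor of Lemma 1 comes arbitrarily close to every constant ratio that any polynomial-query elicitor achieves.

PROOF. For (b) ⇒ (a), use Lemma 1 with $\varepsilon=\delta/(k(\alpha+\delta))$.

For the converse, Lemma 3 lets us assume that $h$ is a median, and hence monotone. Let $H=h(N)$. We put $N$ in the ceiling set, so only valuations with $v(N)=H$ need be considered. Let $k=\lceil7\alpha/\varepsilon\rceil$, and fix a threshold $\tau\in\{H/k,2H/k,\dots,H\}$. Define

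$$F_\tau=\{S:h(S)\le\tau\},\qquad m_\tau=\max_{S\in F_\tau}v(S).$$

The family $F_\tau$ is closed under taking subsets. From the circuit for $h$, obtain a CNF formula $\Phi$ of polynomial size, in variables $y_1,\dots,y_n$ and auxiliary variables, whose satisfying assignments project exactly onto $F_\tau$.

We build a market with $k$ bidders, adapting the two-bidder satisfiability reduction of [25]. For each ordered pair $(a,b)$ of distinct bidders and each literal $\ell$, create a *pile* $P^{ab}_\ell$. It has one item for each clause containing $\ell$, and one extra item $x^{ab}_\ell$. Let $g_a$ be the formula that is positive exactly when, for every $b\ne a$, bidder $a$ holds:

1. for each clause, at least one of that clause's items from the piles $P^{ab}$;
2. for each variable $y$, all of $P^{ba}_y$ or all of $P^{ba}_{\bar y}$.

This is a read-once formula over MAX and ALL. With unit multipliers, its value is at most the total number $L$ of items.

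Bidder $a$ has valuation $\mathrm{ALL}(v_a',g_a)$. Here $v'_a$ is the $(k-1)$-split of $kL\,v$ in which the parts of item $i$ are the $x^{ab}_{y_i}$ for $b\ne a$. These parts do not occur in $g_a$. The market has polynomial size, and each value query to it is answered with at most one query to $v$.

Given an allocation, let $S_a\subseteq N$ be the set of items all of whose parts $a$ holds. Call $a$ *active* if her value is positive. Let $K=(k-1)kL$. An active bidder has $v(S_a)\ge1$, so her value lies between $Kv(S_a)$ and $(1+1/k)Kv(S_a)$. The market has two properties.

*First, $\mathrm{OPT}\ge kKm_\tau$.* Extend a maximizer $S\in F_\tau$ to a satisfying assignment of $\Phi$. Give $P^{ab}_\ell$ to $a$ if $\ell$ is true, and to $b$ otherwise. Then every $g_a$ is positive and every $S_a$ equals $S$.

*Second, if two bidders $a,b$ are active, then $S_a\in F_\tau$.* For each variable, choose one of its literals whose pile $P^{ab}_\ell$ is held entirely by $b$, and make that literal false. Among the piles $P^{ab}$, bidder $a$ then holds items of true literals only. So the assignment satisfies $\Phi$, and $S_a\subseteq\{i:y_i=1\}\in F_\tau$.

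Now run the elicitor of (a) with $\delta=1/k$, and then query $v$ on every $S_a$. Put $\rho=(\alpha+1/k)(1+1/k)$. By the first property, a successful run has

$$k\,m_\tau\le\rho\sum_{a\text{ active}}v(S_a).$$

Let $X_\tau$ be the family given by Lemma 4, and suppose $v$ agrees with $h$ on $X_\tau$. Take a successful run whose queries lie in $X_\tau$. If at most one bidder is active, the sum is at most $H\le k\tau$. Otherwise the second property gives $v(S_a)=h(S_a)\le\tau$ for each active $a$, and the sum is again at most $k\tau$. In both cases $m_\tau\le\rho\tau$.

Let $X$ consist of $N$ and the $k$ families $X_\tau$. It has polynomial size. Suppose $v$ agrees with $h$ on $X$. Given $S$, take the least threshold $\tau\ge h(S)$. Then

$$v(S)\le m_\tau\le\rho\Big(h(S)+\frac Hk\Big)\le\alpha h(S)+\Big(\rho+\frac\rho k-\alpha\Big)H.$$

The last coefficient is at most $\alpha((1+1/k)^3-1)\le7\alpha/k\le\varepsilon$. □

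## 6. ASSIGNMENT PREFERENCES

We now turn to a natural language that has small ceilings and cannot be learned. A firm has $m$ *slots* to fill, and putting item $i$ in slot $j$ is worth $W_{ji}\in\{0,\dots,B\}$. Its *assignment valuation* $v_W(S)$ is the largest weight of a matching between the slots and $S$. We may pad $W$ with zero rows, so the elicitor needs only upper bounds $m$ and $B\ge1$.

THEOREM 5. *Let $\mathcal F$ be any nonempty set of $k$-tuples of bundles, and let $c$ be any integer function on $\mathcal F$. Suppose a solver maximizes*

$$c(S_1,\dots,S_k)+\sum_a v_{W_a}(S_a)$$

*over $\mathcal F$ for explicitly given matrices $W_1,\dots,W_k$. Then the same problem can be solved when the valuations are available only through value queries. This takes $O(kmn\log(2knB))$ calls to the solver, and further time and queries polynomial in $k,m,n$ and $\log B$.*

The idea is to find prices at which the slots do not compete for items. At such prices the bidder's utility is a sum of one term per slot, and these terms can be peeled off as in the Toolbox DNF algorithm of [25]. This gives an upper bound on each entry of $W$. Goldberg, Lock and Marmolejo-Cossío [9] use similar peeling to learn $W$ from demand queries when every good has many copies, so that slots never compete.

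Fix one bidder $v=v_W$. For prices $p\ge0$, define

$$\sigma_j(p)=\max\big(0,\ \max_i(W_{ji}-p_i)\big),\qquad V(p)=\max_S\big(v(S)-p(S)\big).$$

By facts 2 and 3 of Section 4, we can compute $V(p)$ with $O(n^2)$ value queries. It is the largest weight of a matching under the weights $W_{ji}-p_i$, so $V(p)\le\sum_j\sigma_j(p)$. Call $p$ *clear* if equality holds. Equivalently, the slots with $\sigma_j(p)>0$ can be matched to distinct items attaining their maxima.

LEMMA 7.

*(i) If $p$ is clear and $\lambda\ge0$, then $p+\lambda\mathbf 1$ is clear, and $\sigma_j(p+\lambda\mathbf 1)=\max(0,\sigma_j(p)-\lambda)$.*

*(ii) If $p$ and $q$ are clear, then so is their coordinatewise minimum $p\wedge q$, and $\sigma_j(p\wedge q)=\max(\sigma_j(p),\sigma_j(q))$.*

*(iii) For a bundle $S$, let $p^S_i=v(S)-v(S\setminus\{i\})$ for $i\in S$, and $p^S_i=B$ otherwise. Then $p^S$ is clear, and $v(S)=p^S(S)+\sum_j\sigma_j(p^S)$.*

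PROOF. The formulas in (i) and (ii) follow from the definition of $\sigma_j$. For (i), keep the same matching and drop the slots whose $\sigma_j$ has become zero.

Part (ii) is the lattice argument of Shapley and Shubik [24]. Consider the slots with $\sigma_j(p\wedge q)>0$. Match such a slot as at prices $p$ if $\sigma_j(p)\ge\sigma_j(q)$, and as at prices $q$ otherwise. In the first case its item $i$ satisfies $W_{ji}-p_i\ge\sigma_j(q)\ge W_{ji}-q_i$, so $p_i\le q_i$. In the second case the same reasoning gives $q_i<p_i$. So no item is used twice, and every slot attains $\sigma_j(p\wedge q)$.

For (iii) we use a theorem of Leonard [17]: the dual of an assignment problem has an optimal solution that pays each member of one side its marginal contribution. That is, there are $\pi_j\ge0$ with $\pi_j+p^S_i\ge W_{ji}$ for all $j$ and all $i\in S$, and with $\sum_j\pi_j+p^S(S)=v(S)$. Items outside $S$ cost $B$, so $\sigma_j(p^S)\le\pi_j$. Hence

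$$\sum_j\sigma_j(p^S)\le v(S)-p^S(S)\le V(p^S)\le\sum_j\sigma_j(p^S).\qquad\square$$

Given bundles $S^1,\dots,S^t$, write $p^r=p^{S^r}$. Let $W^0$ have all entries equal to $B$, and define

$$W^t_{ji}=\min\Big(B,\ \min_{r\le t}\big(\sigma_j(p^r)+p^r_i\big)\Big).$$

LEMMA 8. *We have $W\le W^t\le W^{t-1}$ entrywise, and $v_{W^t}(S^t)=v(S^t)$. The matrix $W^t$ can be computed, up to the order of its rows, with time and value queries polynomial in $m,n,t$ and $\log B$.*

PROOF. The inequalities follow from the definitions. A matching into $S^t$ has $W^t$-weight at most $\sum_j\sigma_j(p^t)+p^t(S^t)$, which equals $v(S^t)$ by Lemma 7(iii). This proves the equality.

To compute $W^t$, it suffices to find the multiset of vectors $z_j=(\sigma_j(p^1),\dots,\sigma_j(p^t))\in\{0,\dots,B\}^t$. For a nonnegative integer vector $\lambda$, let $p(\lambda)=\bigwedge_r(p^r+\lambda_r\mathbf 1)$. These prices are clear by Lemma 7, and

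$$V(p(\lambda))=\sum_j\max\big(0,\ \max_r(z_{jr}-\lambda_r)\big).$$

So $V(p(\lambda))-V(p(\lambda+\mathbf 1))$ is the number of slots with $z_j\not\le\lambda$. We can therefore count the vectors below any $\lambda$, and subtract those already found.

Start from $\lambda=(B,\dots,B)$. Lower each coordinate in turn, by binary search, as far as possible while some vector not yet found remains below $\lambda$. At the end no coordinate can be lowered, so such a vector equals $\lambda$. Repeating this $m$ times finds all the vectors. □

**Proof (of Theorem 5):** In round $t=1,2,\dots$, call the solver on the matrices $W^{t-1}_a$. It returns a tuple $(S^t_1,\dots,S^t_k)$ with objective value $U_t$. Query the bidders to find the true objective value $L_t$ of this tuple. If $Z$ is the true optimum, Lemma 8 shows that $L_t\le Z\le U_t$ and that $U_t$ is nonincreasing.

If $L_t=U_t$, stop. Otherwise compute each $W^t_a$ from $S^1_a,\dots,S^t_a$. The order of the rows does not affect a valuation, so for the analysis we index them by the true slots.

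It remains to bound the number of rounds. We have $0\le U_t-Z\le knB$. Divide the rounds into $O(\log(2knB))$ phases according to the number $i$ of binary digits of $U_t-Z$, where zero has no digits. Put $\Delta=2^{i-1}$ if $i\ge1$, and $\Delta=1$ if $i=0$. Within a phase, $U_t$ varies by less than $\Delta$, and every round that does not stop has $U_t-L_t\ge\Delta$.

Fix a phase with first round $t_0$. For each of the $kmn$ matrix entries $e$, let $D(e)$ be the amount by which it has fallen since the phase began. In a round $t$ that does not stop, choose for each bidder a best matching into $S^t_a$ under $W_a^{t-1}$. Let $\mu$ be the set of entries these matchings use.

The same tuple and matchings were available in round $t_0$. So before the update,

$$\sum_{e\in\mu}D(e)\le U_{t_0}-U_t<\Delta.$$

After the update, Lemma 8 says that these matchings have total weight at most $\sum_av_a(S^t_a)$. The entries of $\mu$ thus fall by at least $U_t-L_t\ge\Delta$ in total.

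Each of these entries had $D(e)<\Delta$, so the potential $\sum_e\min(D(e),2\Delta)$ rises by at least $\Delta$. The potential never exceeds $2\Delta kmn$. Hence each phase has at most $2kmn$ rounds that do not stop. □

COROLLARY 2. *Assignment valuations have polynomial ceiling dimension. The union of the assignment, read-once and Toolbox DNF languages is elicitable, even if the elicitor is not told which bidder is of which kind.*

PROOF. Given $h$, apply Theorem 5 with $k=1$ and $c=-h$ to find and query a maximizer of $v-h$. Lemma 4 turns this into a ceiling set, as in the proof of Theorem 2. The same argument applies to read-once formulas and Toolbox DNF, since the algorithms of [25] learn $v$ outright. Ceiling dimension is subadditive under unions, so Lemma 1 completes the proof. □

When the solver runs in polynomial time, so does the algorithm of Theorem 5. For instance, if assignment bidders compete with known bids on pairs of items, the solver is maximum-weight matching. With general gross substitutes bidders in their place, this problem contains matroid parity and needs exponentially many queries [14, 18].

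## 7. CONCLUSIONS AND FUTURE WORK

For standard languages with a wide switch, the limit of elicitation by value queries is polynomial ceiling dimension. Letting one bidder's answers guide the questions to another does help, as assignment preferences show. But one simple use of this freedom, proposing the allocation that is best under certified upper bounds, already handles every such language that can be handled at all.

One case lies outside the characterization: languages whose switches all have width at most two, but which are not gross substitutes. By Lemma 6, such a standard language cannot be closed under both SUM and quotas. Its allocation problem is of the matroid parity type, and we do not know an exact criterion for it. It would also be useful to determine the ceiling dimension of other natural languages, such as read-once formulas with budget caps and valuations defined by network flows.

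## APPENDIX

## A. ELICITING WITH AN NP ORACLE

**Proof (of Theorem 1):** With an NP oracle, one can sample uniformly, in expected polynomial time, from any nonempty set of polynomially long strings whose membership is decidable in polynomial time [4]. We use this to implement the procedure of Lemma 1. Let $d\ge1$ be the polynomial bound on the ceiling dimension.

*Forming a hypothesis.* Sample $8n+9$ of the bids on $N$ that are shorter than $s$ bits and consistent with bidder $a$'s answers. Let $h_a$ be their median. By Lemma 2, with probability at least $1/2$, any answer that differs from $h_a$ leaves at most three quarters of these consistent bids. So the expected number of hypotheses per bidder is $O(s)$.

*Certifying it.* Let $E$ be the set of pairs consisting of a consistent bid and a bundle on which that bid exceeds $h_a$. Then $|E|<2^{s+n}$, and the oracle tells us whether $E$ is empty. If it is, then $v_a\le h_a$.

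Otherwise, define the *share* of a bundle $T$ as the fraction of pairs in $E$ whose bid differs from $h_a$ at $T$. Fix a ceiling set for $h_a$ of size at most $d$. Every bid occurring in $E$ differs from $h_a$ somewhere on this set, so some bundle has share at least $1/d$.

Sample $O(nd^2)$ pairs from $E$, use the oracle to find a bundle $T$ of largest share in the sample, and query $T$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all $2^n$ shares are estimated within $1/(4d)$. In that case $T$ has share at least $1/(2d)$, so the answer either refutes $h_a$ or removes that fraction of $E$. After an expected $O(d(n+s))$ such steps, $h_a$ is refuted or certified.

*Proposing an allocation.* An optimal allocation for $h_1,\dots,h_k$ is found by binary search with the oracle. The procedure stops only when all hypotheses are certified and the proposal is confirmed, so its output is always optimal. □

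## B. FINDING A WIDE SWITCH

**Proof (of Lemma 6):** We first give a sufficient condition. Suppose a monotone integer function $f$ on the subsets of $\{a,b,c\}$ satisfies

$$f(abc)=f(ab),\qquad f(c)>f(\emptyset),\qquad \theta:=f(abc)+f(c)-f(ac)-f(bc)>0.\tag{1}$$

Put $\gamma=\theta/2+1/4\ge3/4$, and take the prices

$$p_a=f(ac)-f(c)+\gamma,\qquad p_b=f(bc)-f(c)+\gamma,\qquad p_c=\tfrac12 .$$

The utilities, less $f(c)$, are as follows.

| Bundle | $c$ | $ab$ | $abc$ | $ac$, $bc$ | $a$, $b$ | $\emptyset$ |
|---|---|---|---|---|---|---|
| Utility | $-\frac12$ | $-\frac12$ | $-1$ | $-\gamma-\frac12$ | $\le-\gamma$ | $\le-1$ |

So $\{c\},\{a,b\}$ is a wide switch of $f$. If $f(T)=w(D\cup T)$ for a valuation $w$ and a fixed bundle $D$ disjoint from $\{a,b,c\}$, then $w$ has a wide switch too. Simply price the items of $D$ very low and all remaining items very high.

Now let $u\in\mathcal V$ fail to be gross substitutes, and assume it has no wide switch. By fact 1 of Section 4, it has a switch of the form $A,\ A\cup\{a,b\}$. This implies

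$$u(A\cup\{a,b\})+u(A)>u(A\cup\{a\})+u(A\cup\{b\}).\tag{2}$$

Choose $A,a,b$ satisfying (2), with $a,b\notin A$ distinct and $|A|$ as small as possible. Let $A'=A\cup\{a,b\}$.

*Case 1: some $c\in A$ has $u(A'\setminus\{c\})=u(A')$.* Let $f(T)=u((A\setminus\{c\})\cup T)$. The first and third conditions of (1) hold. If the second failed, then

$$f(ab)+f(\emptyset)=f(abc)+f(c)>f(ac)+f(bc)\ge f(a)+f(b),$$

contradicting the minimality of $A$. So (1) holds.

*Case 2: removing any item of $A$ from $A'$ lowers $u$.* By (2) and monotonicity, so does removing $a$ or $b$. Take the SUM of $2u$ and a new item $c$ worth 1, and impose the quota $|A|+2$. Call the result $w\in\mathcal V$, and let $f(T)=w(A\cup T)$.

The quota binds only at $T=\{a,b,c\}$. There, dropping $c$ costs 1 and dropping any other item costs at least 2, so $f(abc)=f(ab)$. Also $f(c)=f(\emptyset)+1$. Finally, $\theta$ is twice the gap in (2), minus 1, and so is positive. Thus (1) holds, and $w$ has a wide switch. □
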